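# Minimax Optimal Regret under Delayed Observations for Every Number of Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular reinforcement learning in which states reach the agent after random delays of unknown distribution. Let $S$, $A$, $H$, $K$, $B$ and $D$ denote the number of states, the number of actions, the horizon, the number of episodes, the branching factor and the maximum delay. We prove a regret bound of $\tilde O(H\sqrt{SA\min\{T_K,BK\}})$, where $T_K\le(D+1)K$ is the sum over episodes of one plus the longest delay that actually occurred. The bound has no lower-order term and does not depend on the range of the inter-arrival times, whereas the bound of Lee and Jamieson (2026) pays for both. Together with their lower bound, it shows that the minimax regret is $\tilde\Theta(\min\{HK,H\sqrt{(D\wedge B)SAK}\})$ for every $K\ge1$, whether or not the delay distribution is known.

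## 1 Introduction

An agent that senses its environment through a slow channel must commit to several actions before it sees the result of the first. The number of situations it can face then grows exponentially with the delay. Lee and Jamieson (2026) showed that the statistical price is nevertheless mild. For an unknown delay distribution with inter-arrival times at most $\Delta_{\max}$, their Theorem 2 gives regret

$$\tilde O\Big(H\sqrt{(D\wedge B)SAK}+H\sqrt{\Delta_{\max}SAK}+H(B+\Delta_{\max})SA\Big).\tag{1}$$

Their Theorem 1 drops the $\Delta_{\max}$ terms when the distribution is known, and their lower bound matches the first term.

Three gaps remain. The second term of (1) exceeds the lower bound when $\Delta_{\max}>B$. The third term is a burn-in cost: with constant $D$ and $B=S$, the bound is vacuous until $K\approx S^2A$ and is not optimal until $K\approx S^3A$. Finally, (1) charges for the longest possible delay, however unlikely it is.

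We close all three gaps.

- We prove the bound $\tilde O(H\sqrt{SAT_K})$ for every $K$. It depends on the realized delays and has no burn-in term (Theorem 1).
- We prove the bound $\tilde O(H\sqrt{BSAK})$ with no polynomial dependence on $\Delta_{\max}$ or $D$ (Theorem 2).
- We determine the minimax regret up to logarithmic factors for every $K$ (Theorem 4). In particular, ignorance of the delay distribution costs at most logarithmic factors.

### 1.1 Related Work

**MDPs with delayed observations.** State augmentation goes back to Katsikopoulos and Engelbrecht (2003) and Walsh et al. (2009). Chen et al. (2023) proved regret bounds for stochastic delays. The closest work, and the best bound we know of, is Lee and Jamieson (2026). We use their model, their sharing of samples across action queues, and their lower bound. The fact that a longer constant delay cannot raise the optimal value is known (Liotet, 2023). We use a version of it for action queues to control estimation error.

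**RL under tabular MDPs.** Several of our tools come from the undelayed setting.

- Monotone optimistic updates are due to Zhang et al. (2021).
- Zhang et al. (2024) removed the burn-in cost for time-inhomogeneous MDPs by a union bound over "profiles" of visit counts. Lemma 3 extends their idea.
- Estimating increments of value iterates with fresh samples, and truncating the increments, comes from variance-reduced value iteration (Sidford et al., 2018; Jin et al., 2024).
- A dyadic decomposition of value iterates, with one estimate per scale, appears in arXiv:2612.20059, which studies sample complexity for time-homogeneous MDPs.
- Bonuses of order $1/N$ and the approximate optimism used in Theorem 2 follow Lee and Oh (2025).

**Delayed feedback.** Bounds in terms of the total realized delay are familiar when feedback reaches the learner late but the current state is visible (Jin et al., 2022). That is a different problem, since there the delay does not restrict the policy.

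## 2 Preliminaries

### 2.1 Notations

We write $a\wedge b=\min\{a,b\}$ and $\mathrm{clip}(v;a,b)=\min\{\max\{v,a\},b\}$. The length of a sequence $q$ is $|q|$, and $q\preceq u$ means that $q$ is a prefix of $u$. The variance of $f$ under $\mu$ is $\mathbb V(\mu,f)$. For a confidence level $\delta\in(0,1)$, set

$$\iota=\log(8SAHK/\delta),\qquad L=\lceil\log_2(8KH)\rceil=O(\iota).$$

The letter $C$ without subscripts denotes an absolute constant.

### 2.2 Markov Decision Process

The MDP has state set $\mathcal S$, action set $\mathcal A$, horizon $H$, known rewards $r(s,a)\in[0,1]$ and an unknown time-homogeneous kernel $P$. Each $P(s,a)$ is supported on at most $B\le S$ states. The initial state $s_1^k$ of episode $k$ is arbitrary. We call a state-action pair $z=(s,a)$ a *site*.

## 3 Problem Setting

We use the stochastic delayed MDP (SDMDP) of Lee and Jamieson (2026). At step $h$ the environment draws an *outcome*

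$$\omega_h=(s_{h+1},\Delta_h)\sim\mu_{s_h,a_h},\qquad -1\le\Delta_h\le\Delta_{\max}\le D\le H.$$

The delays are $D_0=0$ and $D_h=\mathrm{clip}(D_{h-1}+\Delta_h;0,D)$. The state $s_{h+1}$ arrives at the start of step $h+1+D_h$, and all outcomes are disclosed when the episode ends. In their model $\mu_z=P(z)\otimes P_{\rm delay}(z)$. Theorems 1 and 2 do not need this independence.

A policy chooses each action from the information that has arrived. Let $V^\pi(s)$ be its expected return and $V^*(s)=\max_\pi V^\pi(s)$. Define

$$\mathrm{Reg}(k)=\sum_{j\le k}\big(V^*(s_1^j)-V^{\pi^j}(s_1^j)\big),\qquad d_k=1+\max_{h\le H}D_h^k,\qquad T_k=\sum_{j\le k}d_j .$$

## 4 Algorithm

### 4.1 Augmented Markov Decision Process

Our augmented MDP takes one step per arriving state. Its states are $x=(s,q)$, where $q$ is a queue of at most $D$ actions. An action at $x$ is a *plan* $u\in\mathcal A^{D+1}$ with $q\preceq u$.

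The *pair* $p=(x,u)$ has site $z=(s,u_1)$ and reward $r(p)=r(z)$. On the outcome $\omega=(s',\Delta)\sim\mu_z$ it moves to

$$x'=F(p,\omega)=\big(s',(u_2,\dots,u_{j+1})\big),\qquad j=\mathrm{clip}(|q|+\Delta;0,D).$$

For a function $f$ of $x'$, or of $(x,x')$, let $P_pf$ be its expectation under this transition.

**Lemma 1.** Every policy of the SDMDP induces a policy of the $H$-step augmented MDP started at $(s_1,\emptyset)$, and conversely. Corresponding policies have the same rewards and outcomes.

*Proof.* Extend the episode past step $H$ with dummy actions. Let $q_t=(a_t,\dots,a_{t+D_{t-1}-1})$ be the actions from step $t$ onward that are taken before $s_t$ arrives. Simultaneous arrivals are processed in order.

A deterministic policy receives nothing while it waits for $s_{t+1}$. The actions it would take through step $t+D$ are therefore determined when $s_t$ arrives, and appending them to $q_t$ gives a plan $u$. Conversely, given a plan, the agent plays $u_{i+1}$ at step $t+i$ until $s_{t+1}$ arrives.

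In both directions $a_t=u_1$ and $q_{t+1}=(u_2,\dots,u_{D_t+1})$, which is the stated transition. Randomized policies are mixtures of deterministic ones. ∎

We index values by the number of remaining steps: $V_0^*=0$ and $V^*_{n+1}(x)=\max_u\{r(p)+P_pV_n^*\}$. By induction, $0\le V^*_{n+1}-V_n^*\le1$.

### 4.2 Dyadic-Delayed

**Dyadic increments.** For $m\ge1$, let $w_m$ be the largest power of two dividing $m$. Let $\mathcal I(n)=\{m\ge1:m\le n<m+w_m\}$. These are $n$ and the positive integers obtained from it by repeatedly clearing the lowest nonzero binary digit. For $n<H$,

$$|\mathcal I(n)|\le L,\qquad\sum_{m\in\mathcal I(n)}w_m=n,\qquad\sum_{m<H}w_m\le HL.$$

The algorithm builds functions with $V_0=0$ and $0\le V_{n+1}-V_n\le1$. Put

$$G_m=V_m-V_{m-w_m}\in[0,w_m],\qquad\xi_m(x,x')=\frac{G_m(x')-G_m(x)}{w_m}\in[-1,1].$$

Telescoping gives

$$\sum_{m\in\mathcal I(n)}w_m\xi_m(x,x')=V_n(x')-V_n(x).\tag{2}$$

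**Cells.** Number the outcomes at each site in order of collection. For $N=1,2,4,\dots$, the outcomes $N,\dots,2N-1$ form the *block* of size $N$.

Split each block by position into cells $1,\dots,H$. Cell $m<H$ has $\lfloor Nw_m/(2HL)\rfloor$ outcomes. The *validation cell* $H$ has the rest, which is at least $N/2$.

Let $C_z$ be the number of outcomes collected at $z$. Let $N_z$ be the size of the last complete block, or $0$ if there is none, so that $N_z\ge C_z/4$. We write $\hat P_p^m$ for the version of $P_p$ that averages over cell $m$ of that block. An average over an empty cell is $0$.

**Optimistic transform.** For $x'=(s',q')$, let $\kappa(x')$ be the least power of two that is at least $|q'|+1$. Given $\eta\le1/8$, call $x'$ *short* if $\eta\kappa(x')\le1/8$ and *long* otherwise. For $y\in[-1,1]$ and $\alpha\in\{2,4\}$, define

$$\big(\rho(y),\,g_\alpha(y)\big)=\begin{cases}\big(\eta\kappa(x')y^2,\ y+\alpha\eta\kappa(x')y^2\big)&x'\text{ short},\\(1,\ \alpha)&x'\text{ long}.\end{cases}$$

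We suppress the dependence on $x'$. In both cases $g_2$ is convex with slope in $[0,3/2]$, and

$$-1\le g_\alpha\le\alpha,\qquad g_4-g_2=2\rho,\qquad g_2-\rho\ge y,\qquad g_4+\rho\le y+6\rho.\tag{3}$$

**Planning.** A *configuration* consists of $\eta$ and, for each site, a block size $N_z$ and a multiplier $\lambda_z$. Let $b_z=16HL^3/(\eta N_z)$. The routine PLAN sets $V_0=0$ and computes, for $n=0,\dots,H-1$,

$$Q_{n+1}(p)=r(p)+V_n(x)+\sum_{m\in\mathcal I(n)}w_m\hat P^m_pg_4(\xi_m)+2\lambda_zb_z,$$

$$V_{n+1}(x)=\mathrm{clip}\big(\max_uQ_{n+1}(x,u);\,V_n(x),\,V_n(x)+1\big).$$

If $N_z=0$, then $b_z=Q_{n+1}(p)=\infty$. A site with $N_z\ge1$ *passes* if, for all $n<H$ and all pairs $p$ at that site,

$$\sum_{m\in\mathcal I(n)}w_m\big(\hat P_p^Hg_2(\xi_m)-\hat P^m_pg_4(\xi_m)\big)\le\lambda_zb_z.\tag{4}$$

> **Algorithm 1 (Dyadic-Delayed).** Set $\Lambda=SA\iota^5$ and $\lambda_z=6\iota$ for all $z$. For $k=1,\dots,K$:
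>
> 1. Update the $N_z$. Let $\eta=\eta_k$ be the largest power of two not exceeding $\frac18\sqrt{\Lambda/(\Lambda+T_{k-1})}$.
> 2. Run PLAN. While some site with $N_z\ge1$ fails (4), double its $\lambda_z$ and run PLAN again.
> 3. Execute the episode with a counter $n$ that starts at $H$. At state $x$:
>    - While $n\ge1$ and $\max_uQ_n(x,u)<V_{n-1}(x)$, decrease $n$ by one. We call this a *skip*.
>    - If $n\ge1$, play a plan maximizing $Q_n(x,\cdot)$ and decrease $n$ by one. If $n=0$, play any plan.

The left side of (4) is at most $3H$, so a site passes once $\lambda_z\ge N_z$. Hence each $\lambda_z$ is doubled at most $L$ times, and step 2 terminates. Each $N_z$ also changes at most $L$ times, and $\eta$ takes at most $L$ possible values.

### 4.3 Monotone-Delayed

The second algorithm is designed for small $B$. Set

$$\ell=B\log(D+3)+\iota,\qquad\Gamma=2L\ell,\qquad\eta=\tfrac14\wedge\sqrt{\Gamma SAL/K}.$$

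> **Algorithm 2 (Monotone-Delayed).** Before each episode, let $\hat P_p$ average over all $C_z$ outcomes at the site of $p$, and let $\beta_z=H\Gamma/(\eta C_z)$. Set $V_0=0$ and
> $$V_{n+1}(x)=H\wedge\max_u\{r(p)+\hat P_pV_n+\beta_z\},$$
> where the expression in braces is $\infty$ if $C_z=0$. Play the greedy policy.

## 5 Theoretical Guarantees

In the following results both the transition kernel and the delay distribution are unknown, and $K\ge1$ is arbitrary.

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 satisfies, for all $k\le K$,

$$\mathrm{Reg}(k)\le C\,H\sqrt{SA\,T_k}\;\iota^{7/2}.$$

**Theorem 2.** With probability at least $1-\delta$, Algorithm 2 satisfies

$$\mathrm{Reg}(K)\le C\,H\sqrt{BSAK}\;\iota^{3/2}.$$

**Corollary 3.** Run Algorithm 1 until the end of the first episode with $T_k>BK$, and then start Algorithm 2. With probability at least $1-2\delta$,

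$$\mathrm{Reg}(K)\le CH\sqrt{SA\min\{T_K,BK\}}\;\iota^{7/2}\le CH\sqrt{((D+1)\wedge B)SAK}\;\iota^{7/2}.$$

*Proof.* If there is no switch, then $T_K\le BK$ and Theorem 1 applies. If the switch follows episode $k$, then $T_{k-1}\le BK<T_K$. Apply Theorem 1 to the first $k-1$ episodes, charge $H$ for episode $k$, and apply Theorem 2 to the rest. ∎

**Discussion of Theorems 1 and 2.** Only the first term of (1) survives, and $D$ is replaced by the average realized peak delay. Each of the three changes can be a polynomial gain. The following comparisons ignore logarithms.

- For $B=2$, $\Delta_{\max}=H$ and large $K$, the bound improves by a factor $\sqrt H$.
- For constant $D$, $B=S$ and $K=S^2A$, it improves by a factor $\sqrt S$, even against the known-delay bound.
- Suppose $\Delta=H$ with probability $H^{-2}$ at every site, and $\Delta=0$ otherwise. Then (1), even with the per-site refinement in Remark 2 of Lee and Jamieson, is at least $H^{3/2}\sqrt{SAK}$. Here $\mathbb E d_k\le2$, so Theorem 1 and Jensen's inequality give expected regret $\tilde O(H\sqrt{SAK})$.

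**Remark 1.** Suppose $P_{\rm delay}$ is known but the $\Delta_h$ are not disclosed. The learner can draw them from their conditional law given the states, actions and observed arrival times. This law depends only on $P_{\rm delay}$, and the resulting process has the same distribution as with disclosure. The last bound of Corollary 3 therefore holds in this case too.

**Remark 2.** Our logarithmic factors are larger than those of Lee and Jamieson, and we use $r\in[0,1]$ rather than only a bound on the values. The policies of Algorithm 1 carry a counter, so they are not Markov. As in their work, planning takes time exponential in $D$.

## 6 Regret Lower Bound

Let $\tilde D=\min\{D,H/4,B/2,S/4-1\}$. Assume that $\tilde D$ exceeds a suitable absolute constant and that $H\ge8+4\log_AS$. Then $\tilde D=\Theta(D\wedge B)$.

Theorem 3 of Lee and Jamieson (2026) states the following under these assumptions. If $K\ge\frac1{24}\tilde DSA\log\tilde D$, then every algorithm has expected regret $\Omega(H\sqrt{\tilde DSAK/\log\tilde D})$ on some instance with constant delay $D$.

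**Theorem 4.** Under these assumptions, for every $K\ge1$, the minimax expected regret $\mathfrak R(K)$ over SDMDPs with parameters $S,A,H,D,B$ is

$$\tilde\Theta\Big(\min\big\{HK,\ H\sqrt{(D\wedge B)SAK}\big\}\Big),$$

whether the delay distribution is known or unknown.

*Proof.* The upper bound follows from Corollary 3 with $\delta=1/(4K)$ and the trivial bound $HK$.

Let $K_0=\lceil\frac1{24}\tilde DSA\log\tilde D\rceil$. For $K\ge K_0$, the lower bound is the quoted theorem. For $K<K_0$, restarting an algorithm every $K$ episodes shows that $\mathfrak R(K_0)\le\lceil K_0/K\rceil\,\mathfrak R(K)$. Since $\mathfrak R(K_0)=\Omega(HK_0/\log\tilde D)$, we get $\mathfrak R(K)=\Omega(HK/\log\tilde D)$. ∎

## 7 Proof Sketch

The term $HBSA$ in (1) arises because value estimates are averaged over the same samples that produced them. Algorithm 1 estimates each increment $G_m$ from a cell that was not used to compute it. A small cell suffices when the increment has a small range.

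The configuration still depends on the data. We handle this by a union bound over all histories of configurations, which controls the errors summed over sites. Optimism is needed at every individual site, and the validation test enforces it by raising the multipliers where necessary.

A transition to a queue of length about $\kappa$ involves only $\kappa$ actions of the plan. Weighting its variance by $\kappa$ pays for the union bound over those actions. This is how the realized delay enters.

For Theorem 2, a later arrival never increases the value. Hence only functions that are monotone in $\Delta$ must be estimated, and these have complexity $\tilde O(B)$ whatever the range of $\Delta$.

## 8 Conclusion

Up to logarithmic factors, the minimax regret of learning with delayed observations is governed by $D\wedge B$ at every number of episodes, with or without knowledge of the delay distribution. On individual instances, $D$ can be replaced by the average realized peak delay. The exact logarithmic factors remain open.

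## Appendix A. Proof of Theorem 1

Draw in advance an infinite i.i.d. sequence of outcomes for each site, and let the $i$-th visit to the site use the $i$-th entry. This does not change the law of the process. It defines PLAN for every configuration, including those that are never reached.

### A.1 High-probability Events

**Lemma 2.** Fix $\eta\le1/8$, $\alpha\in\{2,4\}$, a site $z$ and a function $y(x,x')\in[-1,1]$. Let $\hat P_p$ average over $\nu\ge1$ independent outcomes at $z$. Let $\Xi$ be the least nonnegative number such that

$$\big|(\hat P_p-P_p)g_\alpha(y)\big|\le P_p\rho(y)+\frac{4L\,\Xi}{\eta\nu}\qquad\text{for all pairs }p\text{ at }z.$$

Then $\mathbb Ee^\Xi\le6AHL$.

*Proof.* Partition the next states into at most $L$ classes. There is one class for each value $\kappa$ of $\kappa(x')$ among short states, and for it we set $t=\eta\kappa/4$. The long states form one more class, for which we set $\kappa=1$ and $t=1/16$. In every case $t\ge\eta\kappa/4$.

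Fix a class and a pair. Let $Y$ and $\rho'$ be $g_\alpha(y)$ and $\rho(y)$ multiplied by the indicator of the class. On a short class $|Y|\le\frac32|y|$, and on the long class $|Y|\le4$. In both cases $|tY|\le1$ and $tY^2\le\rho'$. Since $e^v\le1+v+v^2$ for $|v|\le1$, each of the two variables

$$X=t\nu\big(\pm(\hat P_p-P_p)Y-P_p\rho'\big)$$

satisfies $\mathbb Ee^X\le1$.

Next we count the distinct functions $\omega\mapsto(Y,\rho')$ as $p$ ranges over the pairs at $z$. The class of $F(p,\omega)$ depends on $p$ only through $|q|$. On a short class, the new queue length $j$ satisfies $|q|\le j+1\le\kappa$. So $x$ and $x'$ are determined by $\omega$, $|q|$ and the first $\kappa$ entries of $u$. On the long class, $Y$ and $\rho'$ are constant. Each class therefore yields at most $(H+1)A^\kappa$ functions.

Let $X^*$ be the maximum of $0$ and of all the variables $X-\kappa\log A$. Then $\mathbb Ee^{X^*}\le1+2L(H+1)\le6HL$. For every class and every pair,

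$$|(\hat P_p-P_p)Y|-P_p\rho'\le\frac{X^*+\kappa\log A}{t\nu}\le\frac{4(X^*+\log A)}{\eta\nu}.$$

Summing over classes gives $\Xi\le X^*+\log A$. ∎

Given a configuration, a site and an index $m<H$, Lemma 2 with $y=\xi_m$ defines two *scores* $\Xi$. One uses cell $m$ with $\alpha=4$, and the other uses the validation cell with $\alpha=2$. A score is $0$ if its cell is empty or $N_z=0$.

Let $e_z^k$ be the maximum of $6\iota$ and of all scores at $z$, over the configurations on which PLAN has been run up to the start of episode $k$'s execution. This quantity is nondecreasing in $k$ and is determined by the history before episode $k$.

**Lemma 3.** With probability at least $1-\delta/3$, $\sum_ze_z^K\le CSA\iota^2$.

*Proof.* The configuration changes by moves of three kinds: advancing one $N_z$, doubling one $\lambda_z$, or halving $\eta$. There are at most $M=3SAL$ moves in total. With a padding letter, the whole history is a word of length $M$ over $2SA+2$ letters.

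Fix a word. For each site $z$, fix one of its at most $2H(M+1)$ scores along that word, and call it $\Xi_z$. Different sites may use different configurations. Let $i_z\in\{1,\dots,H\}$ be the label of the cell used by $\Xi_z$.

Let $\mathcal F_i$ be generated by all cells with labels at most $i$, over all sites and blocks. In any fixed configuration, $V_m$ is computed from cells with labels below $m$. Hence $\xi_m$ is $\mathcal F_{m-1}$-measurable, and $\Xi_z$ is $\mathcal F_{i_z}$-measurable.

Given $\mathcal F_{i-1}$, the scores with $i_z=i$ are functions of fresh samples at distinct sites. They are therefore conditionally independent, and Lemma 2 applies to each. Conditioning successively for $i=H,\dots,1$ gives

$$\mathbb E\exp\Big(\sum_z\Xi_z\Big)\le(6AHL)^{SA}.$$

Now apply Markov's inequality and a union bound over words and choices of scores. With probability at least $1-\delta/3$, every word and every choice satisfies

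$$\sum_z\Xi_z\le M\log(2SA+2)+SA\log\big(12AH^2L(M+1)\big)+\log(3/\delta)=O(SA\iota^2).$$

This covers the realized word with the largest score chosen at each site. ∎

**Lemma 4.** With probability at least $1-\delta/3$, the following holds for all possible values of $\eta$ and $N_z\ge1$, all pairs $p$, all $1\le n<H$ and all $c\in[0,n]$:

$$c+n\,\hat P^H_p\,g_2\Big(\frac{V_n^*(x')-c}{n}\Big)\ge P_pV_n^*-6\iota\,b_z.$$

*Proof.* First let $c$ be a multiple of $n/(KH)$, and apply Lemma 2 with $y=(V_n^*(x')-c)/n$. There are at most $2SAL^2H^2K$ choices of site, block, $\eta$, $n$ and $c$. For each, $\Xi>6\iota$ has probability at most $6AHLe^{-6\iota}$. Since $L\le8KH$, these probabilities sum to at most $\delta/3$.

Outside these events, $g_2-\rho\ge y$ shows that the left side is at least $P_pV_n^*-48\iota HL/(\eta N_z)$. The left side is $1$-Lipschitz in $c$, so passing to a general $c$ costs at most $1/K\le H/N_z$. The total loss is at most $6\iota b_z$. ∎

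### A.2 Optimism

**Lemma 5.** On the event of Lemma 4, the values used in every episode satisfy $V_n\ge V_n^*$ for all $n$.

*Proof.* We use induction on $n$. Suppose $V_n\ge V_n^*$. We claim that $Q_{n+1}(p)\ge r(p)+P_pV_n^*$ for every pair. This is immediate if $n=0$ or $N_z=0$. Otherwise put $c=V_n(x)\in[0,n]$. Then

$$\begin{aligned}Q_{n+1}(p)-r(p)&\ge c+\sum_{m\in\mathcal I(n)}w_m\hat P_p^Hg_2(\xi_m)+\lambda_zb_z\\&\ge c+n\hat P^H_pg_2\Big(\frac{V_n(x')-c}{n}\Big)+\lambda_zb_z\\&\ge c+n\hat P^H_pg_2\Big(\frac{V^*_n(x')-c}{n}\Big)+\lambda_zb_z\ \ge\ P_pV_n^*.\end{aligned}$$

The four steps use, in order, the test (4), convexity of $g_2$ together with (2), monotonicity of $g_2$, and Lemma 4 with $\lambda_z\ge6\iota$. It follows that $V_{n+1}\ge V^*_{n+1}\wedge(V_n^*+1)=V_{n+1}^*$. ∎

### A.3 Bounding Cumulative Regret

Fix an episode $k$ and the history before it. For a pair $p$ at site $z$, put $\epsilon_p=e_z^kb_z$. Also define

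$$R_n(x,x')=\sum_{m\in\mathcal I(n)}w_m\rho(\xi_m).$$

**Lemma 6.** For every pair $p=(x,u)$ and every $n<H$,

$$Q_{n+1}(p)\le r(p)+P_pV_n+6P_pR_n+9\epsilon_p,\tag{5}$$

$$V_{n+1}(x)\ge P_pV_n-\epsilon_p.\tag{6}$$

*Proof.* We may assume $N_z\ge1$. Consider any configuration planned so far. We claim that

$$w_m\big|(\hat P^m_p-P_p)g_4(\xi_m)\big|\le w_mP_p\rho(\xi_m)+e_z^kb_z/L.\tag{7}$$

If cell $m$ is nonempty, its size is at least $N_zw_m/(4HL)$, and (7) follows from the definition of the scores. If it is empty, the left side is at most $4w_m\le8HL/N_z$, and (7) holds again. The same bound holds for $(\hat P_p^H-P_p)g_2(\xi_m)$, because the validation cell has size at least $N_z/2$.

Since $g_4-g_2=2\rho$, the left side of (4) is at most $2e_z^kb_z$. A site can therefore fail only when $\lambda_z<2e_z^k$, and so $\lambda_z\le4e^k_z$.

Now sum (7) over $m\in\mathcal I(n)$ and use (2) and (3). This gives (5), and also $Q_{n+1}(p)\ge P_pV_n-\epsilon_p$.

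Inequality (6) is trivial for $n=0$. For $n\ge1$, we have $V_{n+1}(x)\ge Q_{n+1}(p)\wedge(V_n(x)+1)$. By induction,

$$V_n(x)+1\ge P_pV_{n-1}+1-\epsilon_p\ge P_pV_n-\epsilon_p,$$

which proves (6). ∎

Treat a skip as a move $p$ that leaves the state unchanged and has $r(p)=\epsilon_p=0$. Then (6) holds for skips as well. A *run* is a random sequence $x_H,\dots,x_0$ in which $x_n$ is drawn from a pair or skip $p_n$ at $x_{n+1}$. Each $p_n$ is chosen from the past, and we require $\sum_n\epsilon_{p_n}\le H$ almost surely.

**Lemma 7.** Every run satisfies

$$\mathbb E\sum_{n<H}\sum_{m\in\mathcal I(n)}w_m\xi_m(x_{n+1},x_n)^2\le7LH.$$

*Proof.* Let $v_n=\mathbb EV_n(x_n)$ and $\gamma_n=v_{n+1}-v_n+\mathbb E\epsilon_{p_n}$. By (6), $\gamma_n\ge0$. Also $\sum_n\gamma_n\le2H$.

For $j<H$ and a move $p$ at $x$, let $\sigma_j(p)=V_j(x)-P_pV_j+1+\epsilon_p$. This is nonnegative by (6) and $V_j\ge V_{j+1}-1$.

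Fix $m<H$ and write $G=G_m$ and $w=w_m$. Then $G(x)-P_pG=\sigma_m(p)-\sigma_{m-w}(p)\le\sigma_m(p)$. Since $0\le G\le w$,

$$wP_p\xi_m^2=\frac{P_pG^2-G(x)^2}{w}+\frac{2G(x)}{w}\big(G(x)-P_pG\big)\le\frac{P_pG^2-G(x)^2}{w}+2\sigma_m(p).$$

The indices $n$ with $m\in\mathcal I(n)$ form the window $m\le n<t$, where $t=(m+w)\wedge H$. Over this window the first term telescopes in expectation to at most $w$. For the second term, $V_m\le V_t$ gives

$$\sum_{n=m}^{t-1}\mathbb E\sigma_m(p_n)=\mathbb EV_m(x_t)-v_m+(t-m)+\sum_{n=m}^{t-1}\mathbb E\epsilon_{p_n}\le w+\sum_{n=m}^{t-1}\gamma_n.$$

So the index $m$ contributes at most $3w_m+2\sum_{n=m}^{t-1}\gamma_n$. Each $n$ lies in at most $L$ windows, and $\sum_mw_m\le HL$. The total is at most $3HL+4HL$. ∎

Let $z_1,\dots,z_H$ be the sites visited in episode $k$, and define

$$Y_k=1\wedge2\eta_kd_k,\qquad Y'_k=1\wedge\frac1H\sum_{h=1}^He^k_{z_h}b_{z_h}.$$

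**Lemma 8.** With expectations conditional on the history before episode $k$ and on $s_1^k$,

$$V_H(s_1^k,\emptyset)-V^{\pi^k}(s_1^k)\le120LH\,\mathbb EY_k+10H\,\mathbb EY_k'.$$

*Proof.* Follow the policy along its counter, including its skips. *Freeze* the process, meaning that all further moves are skips, as soon as one of the following happens:

- the current state is long;
- the next pair would raise the sum of the $\epsilon_p$ above $H$.

The result is a run, and the pairs it plays are an initial segment of the actual episode.

Every state in the episode has $\kappa(x)\le2d_k$. Reaching a long state thus implies $Y_k>1/8$, and freezing for the second reason implies $Y'_k=1$. Hence

$$\mathbb P(\text{freeze})\le8\mathbb EY_k+\mathbb EY_k'.$$

Consider the move at $x=x_{n+1}$. If a pair is played, then $V_{n+1}(x)\le Q_{n+1}(p_n)$ and (5) applies. If the policy skips, then $V_{n+1}(x)=V_n(x)$. If the run is frozen, then $V_{n+1}(x)\le V_n(x)+1$. Summing over $n$, and using that rewards are nonnegative,

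$$V_H(x_H)\le V^{\pi^k}(s_1^k)+6\,\mathbb E\sum_{n\text{ played}}R_n(x_{n+1},x_n)+9H\,\mathbb EY'_k+H\,\mathbb P(\text{freeze}).\tag{8}$$

It remains to bound the sum of the $R_n$. At most one played step lands in a long state, and it has $R_n=n\le H$. Such steps contribute at most $8H\,\mathbb EY_k$.

A step that lands in a short state with $\kappa(x_n)=\kappa$ has $R_n=\eta_k\kappa\sum_mw_m\xi_m^2$. Fix $\kappa$, and consider the first time the run is in a state with $\kappa(x)\ge\kappa$. Such a time exists only if $2d_k\ge\kappa$.

The step entering that state has $\sum_mw_m\xi_m^2\le H$. Conditionally on the past, the remainder of the process, preceded by skips at that state, is again a run. By Lemma 7, its expected sum of $w_m\xi_m^2$ is at most $7LH$. Summing over powers of two $\kappa$, the short states contribute at most

$$8LH\sum_{\kappa\le1/(8\eta_k)}\eta_k\kappa\,\mathbb P(2d_k\ge\kappa)\le16LH\,\mathbb EY_k.$$

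Substituting in (8) gives the bound $(96L+56)H\,\mathbb EY_k+10H\,\mathbb EY_k'$. The lemma follows because $L\ge3$. ∎

*Proof of Theorem 1.* Apply Lemma 11 to $(Y_k)$ and to $(Y_k')$, each with failure probability $\delta/6$, and intersect with the events of Lemmas 3 and 4. By Lemmas 5 and 8, with probability at least $1-\delta$, for all $k\le K$,

$$\mathrm{Reg}(k)\le240LH\sum_{j\le k}Y_j+20H\sum_{j\le k}Y'_j+CLH\iota.\tag{9}$$

For the first sum, let $U_j=\Lambda+T_j$. Then

$$Y_j\le1\wedge\frac{\sqrt\Lambda\,d_j}{\sqrt{U_{j-1}}}\le3\sqrt\Lambda\big(\sqrt{U_j}-\sqrt{U_{j-1}}\big).$$

If $d_j\le U_{j-1}$, the second inequality follows from $\sqrt{U_j}+\sqrt{U_{j-1}}\le3\sqrt{U_{j-1}}$. Otherwise its right side is at least $3(\sqrt2-1)\Lambda\ge1$. Hence $\sum_{j\le k}Y_j\le3\sqrt{\Lambda T_k}$.

For the second sum, let $J_z^j$ be the number of visits to $z$ in episode $j$, and let $C^j_z$ be the number before it. Since $N_z\ge C_z^j/4$ and $\eta_j\ge\eta_k$,

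$$Y_j'\le\frac{64L^3}{\eta_k}\sum_ze_z^K\Big(1\wedge\frac{J_z^j}{C_z^j}\Big).$$

Lemmas 3 and 12, together with $1/\eta_k\le16\sqrt{1+T_k/\Lambda}$, give $\sum_{j\le k}Y'_j\le CSA\iota^6\sqrt{1+T_k/\Lambda}$.

With $\Lambda=SA\iota^5$, inequality (9) becomes

$$\mathrm{Reg}(k)\le CH\sqrt{SAT_k}\,\iota^{7/2}+CHSA\iota^6.$$

If $k\ge\Lambda$, then $T_k\ge\Lambda$, and the second term is at most a constant times the first. If $k<\Lambda$, then $\mathrm{Reg}(k)\le Hk\le H\sqrt{\Lambda T_k}$, which is within the claimed bound. ∎

## Appendix B. Proof of Theorem 2

Call a function $f(s',\Delta)\in[0,H]$ *monotone* if it is nonincreasing in $\Delta$ for each $s'$.

**Lemma 9.** Let $V$ be $V_n^*$ or one of the functions $V_n$ of Algorithm 2. For every pair $p$, the function $\omega\mapsto V(F(p,\omega))$ is monotone.

*Proof.* We show by induction on $n$ that $q\preceq\tilde q$ implies $V(s,q)\ge V(s,\tilde q)$. Any plan $u$ available at $(s,\tilde q)$ is also available at $(s,q)$, with the same site, reward and bonus. On every outcome, the next queue from $(s,q)$ is a prefix of the next queue from $(s,\tilde q)$. Averaging over outcomes and maximizing over $u$ completes the induction.

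For a fixed pair, increasing $\Delta$ extends the next queue. The lemma follows. ∎

**Lemma 10.** Let $\hat\mu$ be the empirical law of the first $\nu$ outcomes at $z$. With probability at least $1-\delta/2$, for all $z$, all $1\le\nu\le KH$ and all monotone $f$,

$$|(\hat\mu-\mu_z)f|\le\frac\eta H\mathbb V(\mu_z,f)+\frac{H\Gamma}{\eta\nu}.$$

*Proof.* Restrict attention to the at most $B$ possible next states. A set $\{f>c\}$ is specified by one threshold on $\Delta$ for each of them. The sets $\{f>c\}$ and $\{f<c\}$ therefore all belong to a fixed family of at most $2(D+3)^B$ sets.

Apply Lemma 13 with a union bound over this family, both signs, the sites and $\nu$. With probability at least $1-\delta/2$, every set $E$ in the family and every $\theta\in(0,1]$ satisfy

$$|(\hat\mu-\mu_z)(E)|\le\sqrt{\frac{2\mu_z(E)\ell}{\nu}}+\frac\ell{3\nu}\le\theta\mu_z(E)+\frac{\ell}{\theta\nu}.$$

Let $\bar f=f-\mu_zf$, and write

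$$\bar f=\int_0^H\big(\mathbf 1\{\bar f>\tau\}-\mathbf 1\{\bar f<-\tau\}\big)\,d\tau.$$

The range $\tau\le H/\nu$ contributes at most $2H/\nu$ to $|(\hat\mu-\mu_z)f|$. For larger $\tau$, take $\theta=\eta\tau/H$. Since $\int_0^H\tau\,\mu_z(|\bar f|>\tau)\,d\tau=\frac12\mathbb V(\mu_z,f)$, we obtain

$$|(\hat\mu-\mu_z)f|\le\frac{2H}\nu+\frac{\eta}{2H}\mathbb V(\mu_z,f)+\frac{2H\ell\log\nu}{\eta\nu}.$$

The claim follows from $1+\log\nu\le L$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 10.

*Approximate optimism.* Let $\psi(v)=(1-2\eta)v+\eta v^2/H$. On $[0,H]$ it is increasing and $1$-Lipschitz, and $v-2\eta H\le\psi(v)\le v$. We show by induction that $V_n\ge\psi(V_n^*)$.

By Lemma 9, Lemma 10 applies to $\psi(V_n^*)$. Its variance is at most that of $V_n^*$, because $\psi$ is $1$-Lipschitz. So at a visited site,

$$\hat P_pV_n+\beta_z\ge P_p\psi(V_n^*)-\frac\eta H\mathbb V(P_p,V_n^*)=\psi(P_pV_n^*).$$

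Since $r(p)+\psi(P_pV_n^*)\ge\psi(r(p)+P_pV_n^*)$, the induction step follows. In particular, $V_H\ge V_H^*-2\eta H$.

*Regret in one episode.* Let $\varphi(v)=v+2\eta v^2/H$. On $[0,H]$ it is increasing with slope at most $1+4\eta\le2$. For the greedy pair $p$ at $x$, Lemmas 9 and 10 give

$$V_{n+1}(x)\le P_pV_n+r(p)+2\beta_z+\frac\eta H\mathbb V(P_p,V_n).$$

We have $P_p\varphi(V_n)=\varphi(P_pV_n)+\frac{2\eta}H\mathbb V(P_p,V_n)$. Therefore

$$\varphi(V_{n+1}(x))\le P_p\varphi(V_n)+(1+4\eta)\big(r(p)+2\beta_z\big).$$

Sum this inequality along the episode, stopping just before the sum of the $\beta_z$ would exceed $H$. At the stopping time use $\varphi\le2H$. With $Y''_k=1\wedge\frac1H\sum_h\beta_{z_h}$, this gives

$$V_H(s_1^k,\emptyset)\le V^{\pi^k}(s_1^k)+4\eta H+6H\,\mathbb EY''_k,$$

where the expectation is conditional as in Lemma 8.

*Summation.* Lemma 12 gives $\sum_kY_k''\le\Gamma SAL/\eta$. By Lemma 11 with failure probability $\delta/2$,

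$$\mathrm{Reg}(K)\le6\eta HK+\frac{12H\Gamma SAL}\eta+12H\log\frac2\delta.$$

If $\eta<1/4$, this is $O(H\sqrt{\Gamma SALK})$. If $\eta=1/4$, then $\mathrm{Reg}(K)\le HK\le4H\sqrt{\Gamma SALK}$. Finally, $\Gamma L=O(B\iota^3)$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 11.** Let $Y_k\in[0,1]$ be adapted to a filtration $(\mathcal G_k)$. With probability at least $1-\delta'$, for all $k$,

$$\sum_{j\le k}\mathbb E[Y_j\mid\mathcal G_{j-1}]\le2\sum_{j\le k}Y_j+2\log(1/\delta').$$

*Proof.* Since $e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp\sum_{j\le k}\big(\frac12\mathbb E[Y_j\mid\mathcal G_{j-1}]-Y_j\big)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma 12.** Let $J^1,\dots,J^K$ be nonnegative integers with sum at most $KH$, and let $C^k=\sum_{j<k}J^j$. With the convention $0/0=0$, we have $\sum_k(1\wedge J^k/C^k)\le L$.

*Proof.* The first nonzero term equals $1$. For the later terms use $1\wedge v\le\log_2(1+v)$, which telescopes to at most $\log_2(KH)$. ∎

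**Lemma 13** (Bennett's inequality; Maurer and Pontil, 2009, Theorem 3). Let $\bar Z$ be the mean of $\nu$ i.i.d. copies of $Z\in[0,1]$. With probability at least $1-e^{-\ell}$,

$$\mathbb EZ-\bar Z\le\sqrt{\frac{2\,\mathrm{Var}(Z)\,\ell}{\nu}}+\frac{\ell}{3\nu}.$$
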